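# HOW SOURCE CORRELATION LIMITS EEG IMAGING: A THREE-QUARTER POWER LAW FOR VOXEL GRIDS IN A SPHERICAL HEAD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Correlated brain sources are harder to image than uncorrelated ones. This paper determines how much of that difficulty is independent of the algorithm. We consider a spherical head with freely oriented dipoles on a volumetric grid of spacing $1/R$. The sources need not be sparse, and they may be arbitrarily correlated over distances below $w$ voxels. For large $R$ and sufficiently dense electrodes on a fixed cap, we prove that the worst-case error amplification from sensor covariance to source covariance is exponential in $R+(Rw)^{3/4}$, up to powers of $\log R$ in the exponent. For Gaussian sources in white noise, with polynomially bounded dynamic range and electrode count, the same law gives the number of snapshots needed to find the active voxels. Correlation therefore leaves the order of the exponent unchanged up to a range of about $R^{1/3}$ voxels, and raises it beyond that range. For unrestricted correlation we obtain the exact order $R^{3/2}$, with no logarithmic loss.

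***Index Terms—*** EEG source imaging, correlated sources, leadfield matrix, stability, sample complexity

## 1. INTRODUCTION

Electroencephalography (EEG) records scalp potentials generated by currents in the brain, and source imaging tries to infer those currents [1]. We take the head to be the unit ball. A dipole with moment $q$ at $x$ produces the potential $q\cdot\nabla_x\Phi(s,x)$ at the scalp point $s$, where

$$\Phi(s,x)=\sum_{\ell\ge1}g_\ell\,|x|^\ell\,\mathcal P_\ell(s\cdot x/|x|),\qquad K^{-\ell}\le g_\ell\le K. \tag{1}$$

Here $\mathcal P_\ell$ is the Legendre polynomial and $K$ is a constant. This covers the homogeneous sphere and the usual concentric-shell models.

Fix a nonempty open source region $\Omega$ whose closure lies in the open unit ball. The voxels are the points $j/R\in\Omega$ with $j\in\mathbb Z^3$, and their number is $n\asymp R^3$. With $m$ electrodes and $N$ snapshots, the measurements are

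$$Y=AX+E, \tag{2}$$

where $A\in\mathbb R^{m\times3n}$ is the leadfield matrix, $X\in\mathbb R^{3n\times N}$ holds the dipole moments, and $E$ is noise. A source covariance $\Sigma$ contributes $A\Sigma A^*$ to the sensor covariance.

Methods such as MUSIC [2] and M-SBL [3] deteriorate when the rows of $X$ are strongly correlated. Yoo, Kim, Im and Ye [4] introduced a subspace penalty to counter this effect (see also [5]). Their theory assumes that certain sets of leadfield columns are linearly independent. It does not say how much information about correlated sources a physical leadfield retains in noise, and so how much any algorithm could recover.

This paper answers that question for the model (1) when no sparsity is assumed. We measure correlation by its spatial range and find the exponent of ill-posedness, up to logarithmic factors, for every range from uncorrelated to fully coherent. The key observation is that all aliases of a spatial frequency on the voxel grid probe the same unknowns, each from a different direction.

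## 2. STABILITY UNDER FINITE-RANGE CORRELATION

### 2.1. Uncorrelated and Coherent Sources: A Review

For uncorrelated sources, the sensor covariance tests the source power against products of solutions of the field equation. Calderón's exponentials [6] turn these tests into Fourier coefficients. For time-harmonic waves, this leads to uniqueness [7] and to logarithmic-type stability [8]. Mickan and Hohage [8] name correlated sources and partial data as open directions. The same exponentials give singular value counts in the conductivity problem [9]. The uncorrelated case of our theorem is a discrete counterpart of these results.

For coherent point sources, the standard tool is a harmonic polynomial $p(\zeta\cdot x)$ with $\zeta\cdot\zeta=0$ (see [10], and [11] for a recent quantitative version). Its degree is proportional to the number of distinct values of $\zeta\cdot x$ at the sources. On our grid that number is at least of order $R^2$, and generically of order $R^3$.

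In the other direction, dimension counting is a standard way to prove exponential instability [12, 13], and we use it too. Our main contribution is the matching stability estimate. We know of no earlier matching estimate for coherent sources or for a growing correlation range.

### 2.2. The Three-Quarter Power Law

Throughout, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. Positive constants $c,C$ may change from line to line. They depend only on $\Omega$, $K$ and a fixed spherical cap on the scalp. All statements are for sufficiently large $R$.

The electrodes are *$t$-dense* if every point of the cap is within geodesic distance $1/t$ of an electrode. This can be arranged with $O(t^2)$ electrodes.

Let $1\le w\le2R$ be an integer. A symmetric $3n\times3n$ matrix has *range $w$* if its $3\times3$ blocks satisfy $D_{jj'}=0$ whenever $\|j-j'\|_\infty\ge w$. Thus $w=1$ describes uncorrelated voxels, and $w=2R$ imposes no restriction. Define

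$$\mathcal E(R,w)=\sup\Big\{\log\frac{\|D\|_1}{\|ADA^*\|_\infty}:\ D\ne0\text{ has range }w\Big\}. \tag{3}$$

Then $e^{\mathcal E}$ is the best Lipschitz constant for recovering $\Sigma$ from $A\Sigma A^*$. Put

$$L=R+(Rw)^{3/4},\qquad T=\min\{w^3,(Rw)^{3/4}\},\qquad L^+=R+T(\log R)^{289}.$$

Note that $L\asymp R+T$. The power of the logarithm has not been optimized.

**Theorem 2.1** *In the model (1), the following hold for all $1\le w\le2R$.*

1. *For every electrode array, $\mathcal E(R,w)\ge cL$.*
2. *If the electrodes are $CL^+$-dense, then $\mathcal E(R,w)\le CL^+$.*

With dense electrodes, the exponent is therefore $\Theta(R)$ whenever $w\le R^{1/3}/(\log R)^{97}$, as it is for uncorrelated sources. For $w\ge R^{1/3}$ it is $(Rw)^{3/4}$, up to logarithmic factors. In the latter range the electrode count $O((L^+)^2)$ is also optimal up to logarithmic factors, since $m^2$ numbers must determine about $R^3w^3$ unknowns.

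### 2.3. Theoretical Result on Coherent Sources

At the fully correlated end, the logarithms can be removed.

**Theorem 2.2** *In the model (1), let $\sigma(A)=\min_{q\ne0}\|Aq\|_\infty/\|q\|_1$. For every electrode array, $\sigma(A)\le e^{-c\sqrt n}$. If the electrodes are $C\sqrt n$-dense, then*

$$\sigma(A)\ge e^{-C\sqrt n}\qquad\text{and}\qquad\mathcal E(R,2R)\asymp\sqrt n\asymp R^{3/2}.$$

So $O(n)$ evenly spread electrodes make all leadfield columns independent, with no genericity assumption.

### 2.4. Extension to Source Localization

The law also governs the apparently easier task of deciding which voxels are active.

**Theorem 2.3** *In (1)–(2), let $m\le n^2$. Let the columns of $X$ and $E$ be independent, with laws $\mathcal N(0,\Sigma)$ and $\mathcal N(0,I)$. Suppose that $\Sigma$ has a known range $w$, and that each voxel power $\operatorname{Tr}\Sigma_{jj}$ is zero or lies in $[1/(8n),1]$.*

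1. *If $N\le e^{cL}$, no estimator finds the set of active voxels with probability at least $2/3$ for every such $\Sigma$.*
2. *If the electrodes are $CL^+$-dense and $N\ge e^{CL^+}$, a linear program followed by thresholding finds it with probability at least $0.99$.*

In this setting, and for a physical correlation length $\lambda=w/R$, the finest attainable voxel size is

$$\max\big\{(\log N)^{-1},\ \lambda^{1/2}(\log N)^{-2/3}\big\},$$

up to powers of $\log\log N$.

## 3. PROOFS

The dot product on $\mathbb C^3$ is bilinear, and $\hat x=x/|x|$. Let $f$ be a Laurent polynomial in at most three variables, with exponents in $[-W,W]$. Write $\|f\|_1$ for the sum of the moduli of its coefficients, and $\mathfrak M(f)$ for the geometric mean of $|f|$ on the unit torus. The quantity $\mathfrak M$ is multiplicative, and Mahler's inequality [14] states that

$$2^{-6W}\|f\|_1\le\mathfrak M(f)\le\|f\|_1. \tag{4}$$

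Markov's inequality, applied to $\log(\|f\|_1/|f|)\ge0$, then gives

$$|f|\ge e^{-CW}\|f\|_1\quad\text{on at least 90\% of the torus.} \tag{5}$$

### 3.1. From Electrodes to Exponential Sums

**Lemma 3.1** *Let the electrodes be $t$-dense, and let $\zeta\cdot\zeta=\zeta'\cdot\zeta'=0$. If $\|q\|_1\le1$ and $\|Aq\|_\infty\le e^{-t}$, then*

$$\Big|\sum_j\zeta\cdot q_j\,e^{\zeta\cdot j}\Big|\le Ce^{R|\operatorname{Re}\zeta|-ct}. \tag{6}$$

*If $\|D\|_1\le1$ and $\|ADA^*\|_\infty\le e^{-t}$, then*

$$\Big|\sum_{j,j'}\zeta^TD_{jj'}\zeta'\,e^{\zeta\cdot j+\zeta'\cdot j'}\Big|\le Ce^{R|\operatorname{Re}\zeta|+R|\operatorname{Re}\zeta'|-ct}. \tag{7}$$

*Proof.* We allow complex $q$. Expand its scalp potential in spherical harmonics as $V=\sum V_\ell$. Interior gradient estimates give $|V_\ell|\le C\vartheta^\ell$ for a fixed $\vartheta<1$. Let $s_0$ be the center of the cap, let $k=\lfloor t/4\rfloor$, and set

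$$\widetilde V(s)=\Big(\frac{1+s\cdot s_0}2\Big)^k\sum_{\ell\le k}V_\ell(s).$$

This polynomial has degree at most $t/2$. It is $O(e^{-ct})$ outside the cap and at every electrode. If its maximum modulus is attained in the cap, Bernstein's inequality on a great circle shows that some electrode sees at least half of that maximum. Hence $\widetilde V=O(e^{-ct})$ everywhere.

It follows that $V=O(e^{-ct})$ on a small fixed cap about $s_0$. On each great circle through $s_0$, the function $V$ has a bounded holomorphic extension to a fixed strip. The two-constants theorem gives $V=O(e^{-ct})$ on the whole sphere.

Let $u$ be an entire harmonic function with $|u|\le1$ on the unit ball. Its homogeneous parts satisfy $|u_\ell|\le2\ell+1$ there. By the addition theorem,

$$\int V u_\ell\,ds=\frac{4\pi g_\ell}{2\ell+1}\sum_jq_j\cdot\nabla u_\ell(j/R).$$

The last sum is thus bounded by both $C\ell^2K^\ell e^{-ct}$ and $C\ell\vartheta^\ell$. Use the first bound for $\ell$ below a small multiple of $t$, and the second otherwise. This gives $|\sum_jq_j\cdot\nabla u(j/R)|\le Ce^{-ct}$. Taking $u$ proportional to $e^{R\zeta\cdot x}$ proves (6).

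For (7), apply this estimate to each column of $DA^*$. It shows that $q'=D^T(\nabla u(j/R))_j$ satisfies $\|Aq'\|_\infty\le Ce^{-ct}$. Since $\|q'\|_1\le C$, we can apply (6) to $q'/C$ with $\zeta'$. ∎

### 3.2. Nearly Silent Sources

*Proof of Theorem 2.1(1).* Choose a lattice cube of side $R_0\ge cR$ whose concentric triple consists of voxels. Let $w_0=\min\{\lceil w/2\rceil,R_0\}$. Consider real scalar matrices $M$ indexed by the cube and supported on $\|j-j'\|_\infty<w_0$. They form a space of dimension at least $cR^3w^3$. Impose

$$\sum_{j,j'}M_{jj'}\,u(j/R)\,u'(j'/R)=0 \tag{8}$$

for all harmonic polynomials $u,u'$ of degree below $\ell$. These are $\ell^4$ conditions, so a nonzero solution exists with $\ell\ge c(Rw)^{3/4}$. There is also a diagonal solution with $\ell=\lfloor R_0/2\rfloor$, given by a finite difference of order $R_0-1$ along an edge. Hence we may take $\ell\ge cL$.

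Normalize an entry of largest modulus to be $1$. Translate the second index so that this entry moves to the diagonal, and then symmetrize. Both operations preserve (8). We obtain a symmetric $M$ supported on $\|j-j'\|_\infty<w$, with

$$\|M\|_\infty=M_{j_0j_0}=1\quad\text{for some }j_0.$$

Let $D=M\otimes\operatorname{diag}(0,0,1)$. On $\Omega$, the function $\partial_{x_3}\Phi(s,\cdot)$ is within $C\vartheta^\ell$ of a harmonic polynomial of degree below $\ell$. Therefore

$$\|ADA^*\|_\infty\le Cn^2\vartheta^\ell\le e^{-cL}, \tag{9}$$

while $\|D\|_1\ge1$. ∎

### 3.3. Coherent Sources

*Proof of Theorem 2.2.* Some $q\ne0$ annihilates the gradients of all harmonic polynomials of degree below $\lfloor\sqrt n\rfloor$. As in (9), this gives $\sigma(A)\le e^{-c\sqrt n}$.

Conversely, suppose that $\|q\|_1=1$, that $\|Aq\|_\infty\le e^{-t}$, and that the electrodes are $t$-dense. Choose $\omega_0$ uniformly in $[0,2\pi)^2$ and set

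$$f(z)=\sum_jq_j\,e^{i\omega_0\cdot(j_1,j_2)}z^{j_3+R}.$$

This is a $\mathbb C^3$-valued polynomial of degree at most $2R$. By (5), with probability at least $0.9$ it has a component $f_*$ with $\|f_*\|_1\ge e^{-CR}$.

Let $\rho$ be a large constant multiple of $\sqrt R$. Consider the $\asymp\rho^2$ aliases $\omega\in\omega_0+2\pi\mathbb Z^2$ with $\rho\le|\omega|\le2\rho$. For $\zeta_\omega=(i\omega,|\omega|)$, inequality (6) gives

$$|\zeta_\omega\cdot f(e^{|\omega|})|\le Ce^{4R\rho-ct}. \tag{10}$$

For a fixed nonzero $\mu\in2\pi\mathbb Z^2$, the condition $\big||\omega+\mu|^2-|\omega|^2\big|\le B$ confines $\omega$ to a strip of width $B/|\mu|$. Summing over $\mu$, the expected number of pairs of aliases within distance $\gamma\rho$ whose squared lengths differ by at most $B$ is at most $CB\gamma\rho^2$. We use this twice.

First take $\gamma=4$ and $B=c\rho^{-2}$. With probability at least $0.9$, all lengths $|\omega|$ are $c\rho^{-3}$-separated. The points $e^{|\omega|}$ are then more than $2$ apart.

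Next, sort the aliases by length and split them into consecutive triples. At most $3\rho^2/B$ triples have squared lengths spread by more than $B$. Take $B$ to be a large constant and then $\gamma$ a small one. With probability at least $0.9$, at least $c\rho^2$ triples have spread at most $B$ and pairwise distances at least $\gamma\rho$. For such a triple, the vectors $\zeta_\omega/|\omega|=(i\hat\omega,1)$ form a basis of $\mathbb C^3$ with bounded condition number.

Fix $\omega_0$ with all three properties. For real $z$, the entries of the projector $ff^*/|f|^2$ have real and imaginary parts that are bounded rational functions of degree at most $4R$. A nonconstant one takes each value at most $4R$ times. So $O(R)$ points cut the real line into intervals on which the projector varies by less than a prescribed small constant. Also, each root of $f_*$ is within distance $1$ of at most one point $e^{|\omega|}$.

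Since $\rho^2/R$ is large, one of our triples has its three points $e^{|\omega|}$ in a single interval and at distance at least $1$ from every root. For one member of this triple, with $z=e^{|\omega|}$,

$$|\zeta_\omega\cdot f(z)|\ge c|f_*(z)|\ge c(1+z)^{-2R}\mathfrak M(f_*)\ge e^{-CR\rho}.$$

The middle step uses $\max(1,|z'|)\le(1+z)|z-z'|$ for each root $z'$. Comparison with (10) gives $t\le CR^{3/2}$, which proves the lower bound on $\sigma(A)$.

Finally, $\|ADA^*\|_\infty\ge\sigma(A)^2\|D\|_1/(3n)$. Together with Theorem 2.1(1), this gives the claim about $\mathcal E$. ∎

### 3.4. Reduction to a Family of Conics

We turn to Theorem 2.1(2). Set

$$\Lambda=\log R,\qquad\epsilon=\Lambda^{-32},\qquad r=\epsilon^{-8}T/w,$$

$$\rho^3=\begin{cases}C_0+\Lambda^4w^2/r,&r\ge w/\epsilon\quad\text{(short range)},\\ \epsilon^{-8}\Lambda^{-3}w^2/r,&r<w/\epsilon\quad\text{(long range)},\end{cases} \tag{11}$$

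where $C_0$ is a large constant. We have $T\ge w^{3/2}/2$ and $C_0\le\rho^3\le C_0+w^3/T$. Hence

$$\tfrac12\epsilon^{-8}\sqrt w\le r\le R,\qquad\rho\le\epsilon r,\qquad R\rho\le CL. \tag{12}$$

Choose $\kappa_0$ uniformly in $[0,2\pi)^3$. Its *aliases* are now the $\asymp\rho^3$ vectors $\kappa\in\kappa_0+2\pi\mathbb Z^3$ with $\rho\le|\kappa|\le2\rho$. To each we attach the conic

$$\eta\cdot\kappa=0,\qquad\eta\cdot\eta=|\kappa|^2,\qquad\eta\in\mathbb C^3. \tag{13}$$

On it, $\zeta=i\kappa+\eta$ and $\zeta'=i\kappa-\eta$ satisfy $\zeta\cdot\zeta=\zeta'\cdot\zeta'=0$. For a right-handed orthonormal frame $(\mathbf e_1,\mathbf e_2,\hat\kappa)$, the conic is parametrized by

$$\eta(\tau)=|\kappa|(\mathbf e_1\cos\tau+\mathbf e_2\sin\tau).$$

A *node* is a pair $(\kappa,\eta(\tau))$ for which $\operatorname{Im}\tau>0$ and $\eta(\tau)=x+iy$ has $r\le|y|\le2r$. Then $(\hat x,\hat y,\hat\kappa)$ is a right-handed orthonormal frame, and $|x|^2=|y|^2+|\kappa|^2$.

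We measure the nodes of each conic uniformly in $(\operatorname{Re}\tau \bmod 2\pi,\,|y|)$, with total mass one. This is comparable to area in $x\in\kappa^\perp$, divided by $r^2$. Averaging over $\kappa_0$ and normalizing gives a *reference law*. Under it, the frame is Haar distributed, $|y|$ is uniform, $|\kappa|$ has density $O(1/\rho)$, and the three are independent. Markov's inequality gives:

**(M)** A fixed set of reference probability at most $\delta$ contains at most a fraction $C\delta$ of the nodes, with probability at least $0.9$ over $\kappa_0$.

For $P(\eta)=\sum_{d\in\mathbb Z^3\cap[-w,w]^3}p_de^{\eta\cdot d}$ with $p_d\in\mathbb C^{3\times3}$, write

$$\|P\|=\sum_d\|p_d\|_1,\qquad G(\kappa,\eta)=\zeta^TP(\eta)\zeta'.$$

**Proposition 3.2** *With probability at least $1/2$ over $\kappa_0$, every such $P$ has a node at which $|G|\ge e^{-Crw/\epsilon}\|P\|$.*

*Proof of Theorem 2.1(2), assuming the proposition.* Suppose that $D$ has range $w$, that $\|D\|_1=1$ and $\|ADA^*\|_\infty\le e^{-t}$, and that the electrodes are $t$-dense. Put

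$$p_d=\sum_{j-j'=d}D_{jj'}e^{i\kappa_0\cdot(j+j')}.$$

These coefficients do not change when $\kappa_0$ is replaced by an alias. Hence $G$ is the sum in (7) on every conic.

By (5), $\|P\|\ge e^{-CR}$ with probability at least $0.9$. Choose $\kappa_0$ for which both this bound and the proposition hold. Let the node supplied by the proposition have $\operatorname{Im}\tau=\tau_0$, and note that $\tau_0\le C\Lambda$.

On the strip $0\le\operatorname{Im}\tau\le\tau_0+1$ we have $|\eta|\le Cr$, so $|G|\le e^{Crw}\|P\|$. The three-lines theorem gives

$$\max_{\tau\in\mathbb R}|G(\kappa,\eta(\tau))|\ge e^{-C\Lambda rw/\epsilon}\|P\|.$$

By (7), the left side is at most $Ce^{4R\rho-ct}$. Therefore

$$t\le C(R\rho+\Lambda\epsilon^{-9}T)\le CL^+.$$

Taking $t$ to be a larger multiple of $L^+$ proves the theorem. ∎

It remains to prove the proposition, for which we may assume $P\ne0$. Write a matrix as $p=\sigma I+S+U$, with $S$ symmetric and traceless and $U$ antisymmetric. Define $\nu\in\mathbb C^3$ by $\eta^TU\kappa=\nu\cdot(\eta\times\kappa)$. On (13),

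$$\zeta^Tp\,\zeta'=-2\sigma|\kappa|^2-\kappa^TS\kappa-\eta^TS\eta+2i\,\nu\cdot(\eta\times\kappa). \tag{14}$$

The vectors with $v\cdot v=0$ have the form $v=(z_1^2-z_2^2,\ i(z_1^2+z_2^2),\ 2z_1z_2)$. Thus $v^TSv$ is a binary quartic. Since $S$ is traceless, this quartic vanishes identically only if $S=0$.

### 3.5. Short Range: One Term Dominates

Assume $r\ge w/\epsilon$. In the spirit of Wiman–Valiron theory [15], we find a node at which a single term of $G$ dominates.

*Step 1: each coefficient is hidden from at most two aliases.* On the conic of $\kappa$, the function $\zeta^Tp\zeta'/|\kappa|^2$ is a trigonometric polynomial of degree two in $\tau$. With $v=\mathbf e_1+i\mathbf e_2$, its five coefficients are

$$-\tfrac14v^TSv,\quad-\nu\cdot v,\quad-2\sigma-\tfrac12\hat\kappa^TS\hat\kappa,\quad\nu\cdot\bar v,\quad-\tfrac14\bar v^TS\bar v.$$

Let $|p|_\kappa$ be the sum of their moduli. Clearly $|p|_\kappa\le C\|p\|_1$.

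If the lines spanned by aliases $\kappa$ and $\kappa+\mu$ meet at an angle below $\alpha_0$, then $|\kappa\times\mu|\le4\rho^2\alpha_0$. The expected number of such pairs is at most $C\rho^8\alpha_0^2$. For $\alpha_0=c\rho^{-4}$ there are none, with probability at least $0.9$.

The line $\mathbb Cv$ corresponds to $\hat\kappa$ by stereographic projection, and $\mathbb C\bar v$ corresponds to $-\hat\kappa$. Any three aliases therefore evaluate the quartic $v^TSv$ at six $c\alpha_0$-separated points. Lagrange interpolation recovers $S$ with a loss of $C\alpha_0^{-4}$. Two of the aliases recover $\nu$ with a loss of $C/\alpha_0$, and the middle coefficient then gives $\sigma$. Thus, for every $p$,

$$|p|_\kappa\ge e^{-C\Lambda}\|p\|_1\quad\text{for all but at most two aliases.} \tag{15}$$

Define on $\mathbb R^3$

$$\varphi(x)=\log\sum_d\|p_d\|_1e^{x\cdot d},\qquad\varphi_\kappa(x)=\log\sum_d|p_d|_\kappa e^{x\cdot d}.$$

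Unless identically $-\infty$, these functions are convex, with gradients bounded by $2w$. We have $\varphi_\kappa\le\varphi+C$. Applying (15) to the largest term shows that each point lies in at most two of the sets

$$\mathcal U_\kappa=\{\varphi_\kappa<\varphi-C\Lambda\}.$$

*Step 2: choosing a node.* Let $h=Br/\rho^3$ for a large constant $B$, and take $C_0\ge4B$. Each of the following conditions holds for at least 90% of the nodes.

**(a)** *For some $\lambda\in[h,2h]$, neither of the points $x\pm\lambda\hat\kappa$ lies in $\mathcal U_\kappa$.*

Otherwise the normal line through $x$ meets $\mathcal U_\kappa$ in length at least $h$. Inside the ball of radius $4r$, the volumes of the sets $\mathcal U_\kappa$ sum to $O(r^3)$. The failing fraction is therefore at most $Cr^3/(hr^2\rho^3)=C/B$.

**(b)** *$\int_{-4h}^{4h}\Delta\varphi(x+\lambda\hat\kappa)\,d\lambda\le Cw/\rho^3$.*

If this normal segment meets one belonging to $\kappa+\mu$, then $|\mu|\le4\rho$ and $|\hat x\cdot\mu|\le16h\rho/r$. Under the reference law, the expected number of such $\mu\in2\pi\mathbb Z^3$ is at most $1+Ch\rho^3/r=O(B)$. By (M), we can discard 5% of the nodes so that the remaining segments have bounded overlap. The divergence theorem gives $\int_{|z|\le4r}\Delta\varphi\le Cwr^2$. Since $\Delta\varphi\ge0$ and the nodes have total area $\asymp\rho^3r^2$, Markov's inequality proves (b).

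**(c)** *Put $\alpha=c\sqrt{r/w}$. If $\varphi_\kappa$ is finite, then for $z=\alpha\mathbf e_1$ and $z=\alpha\mathbf e_2$,*

$$\varphi_\kappa(x+z)+\varphi_\kappa(x-z)-2\varphi_\kappa(x)\le1. \tag{16}$$

Along a line parallel to $z$, this nonnegative second difference has integral at most $4w\alpha^2$. Its average over the nodes is therefore at most $Cw\alpha^2/r$, which proves (c) for small $c$.

Before stating the last condition, we deduce a normal version of (16) from (a) and (b). Let $g$ and $\tilde g$ be the restrictions of $\varphi_\kappa$ and $\varphi$ to the normal line through $x$. For $\lambda$ as in (a), convexity gives

$$g'(\lambda)\le\frac{g(2\lambda)-g(\lambda)}\lambda\le\frac{\tilde g(2\lambda)-\tilde g(\lambda)+C\Lambda}\lambda\le\tilde g'(2\lambda)+\frac{C\Lambda}h.$$

Combining this with the analogous bound at $-\lambda$, and using (b), we obtain

$$g'(h)-g'(-h)\le C\big(w/\rho^3+\Lambda/h\big)=:1/\beta.$$

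Since $\beta\le h$, inequality (16) also holds for $z=\beta\hat\kappa$.

**(d)** *No nonzero $d\in\mathbb Z^3$ has both $|d\times\hat\kappa|\le\delta_1:=26\Lambda/\alpha$ and $|d\cdot\hat\kappa|\le\delta_2:=13\Lambda/\beta$.*

The reference probability of failure is at most

$$C\sum_{0<|d|\le\delta_1+\delta_2}\frac{\delta_1^2}{|d|^2}\le C\Lambda^3\frac wr\Big(\sqrt{\frac wr}+\frac w{\rho^3}+\frac{\Lambda\rho^3}r\Big)\le\frac C\Lambda+C\Lambda^8\epsilon,$$

by (11). So (M) applies.

The three requirements on $\kappa_0$, in Step 1, (b) and (d), do not involve $P$. They hold together with probability at least $0.7$. Fix a node satisfying (a)–(d).

*Step 3: domination.* Draw $d$ and $d'$ independently from the distribution $\pi(d)=|p_d|_\kappa e^{x\cdot d-\varphi_\kappa(x)}$. Inequality (16) says that

$$\mathbb E\,e^{\pm z\cdot(d-d')}\le e\qquad\text{for }z=\alpha\mathbf e_1,\ \alpha\mathbf e_2,\ \beta\hat\kappa.$$

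By Markov's inequality and (d), $\Pr(d\ne d')\le CR^{-13}$. Hence some $d_*$ has $\pi(d_*)\ge1-CR^{-13}$.

Now vary $\operatorname{Re}\tau$ over an interval of length $1/(rw)$, keeping $\operatorname{Im}\tau$ fixed. The resulting points are still nodes, and each $x\cdot d$ changes by $O(1)$. Since $e^{\operatorname{Im}\tau}\le6r$, we have on this interval

$$|\zeta^Tp_d\zeta'|\le CR^2|\kappa|^2|p_d|_\kappa.$$

Interpolation at five equally spaced points shows that at one of them

$$|\zeta^Tp_{d_*}\zeta'|\ge c(rw)^{-4}r^{-2}|\kappa|^2|p_{d_*}|_\kappa\ge cR^{-10}|\kappa|^2|p_{d_*}|_\kappa.$$

At that node, $|G|\ge(cR^{-10}-CR^{-11})|\kappa|^2e^{\varphi_\kappa(x)}$. Condition (a) and the gradient bounds give $\varphi_\kappa(x)\ge\log\|P\|-C\Lambda-Crw$. As $\Lambda\le rw$, this proves the proposition in the short range. ∎

### 3.6. Long Range: The Conics Fill Space

Assume $r<w/\epsilon$. Distances between points $\eta$ are now taken in $\mathbb C^3/2\pi i\mathbb Z^3$. Set

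$$b=\sqrt{\epsilon r/w}\le1,\qquad a=\epsilon b,\qquad\text{so that}\qquad a^4\rho^3/r=\epsilon^{-2}\Lambda^{-3}. \tag{17}$$

We first bound the size of the set on which a scalar polynomial is small. The dimension count is in the style of zero estimates in transcendence theory.

**Lemma 3.3** *Let $f(z)=\sum_{d\in[-w,w]^3}f_de^{z\cdot d}$ be nonzero. For a sufficiently large constant $C_1$, the set*

$$Z(f)=\{z:\ |\operatorname{Re}z|\le4r,\ |f(z)|<e^{-C_1r^2/b^2}\|f\|_1\}$$

*contains at most $Cwr^2/b^4$ points that are $b$-separated.*

*Proof.* Let $\Xi\subset Z(f)$ be $b$-separated. Put $k=\lceil C/b^2\rceil$ and $W=\lceil6rk\rceil$. A volume count gives $|\Xi|\le CW^3$, so we may assume $W>w$.

For $\xi\in\Xi$, let $d_\xi$ be an integer vector nearest to $k\operatorname{Re}\xi$, and define

$$F_\xi(z)=e^{d_\xi\cdot(z-\xi)+k|\operatorname{Re}\xi|^2/2}\prod_{l=1}^3\cosh^{2k}\frac{z_l-\xi_l}2.$$

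Its exponents lie in $[-W,W]^3$, and $\|F_\xi\|_1\le e^{CrW}$. For real scalars $x,y$ with $|y|\le\pi$,

$$\big|\cosh\tfrac{x+iy}2\big|^2=\cosh^2\tfrac x2-\sin^2\tfrac y2\le e^{x^2/2-c(x^2+y^2)}.$$

So $|F_\xi(z)|e^{-k|\operatorname{Re}z|^2/2}$ equals $1$ at $z=\xi$, and is at most $e^{\delta-ck\delta^2}$ at distance $\delta$ from $\xi$. Since $kb^2$ is large, at any point of $\Xi$ these quantities for all the other points sum to at most $1/2$.

Among polynomials with exponents in $[-W,W]^3$, consider the products $fQ$ in which $Q$ has exponents in $[w-W,W-w]^3$. They form a subspace of codimension at most $54wW^2$. If $|\Xi|$ exceeds this number, some combination $F=\sum c_\xi F_\xi$ with $\max|c_\xi|=1$ equals such a product $fQ$.

At a point with $|c_\xi|=1$ we have $|F(\xi)|\ge1/2$. On the other hand, (4) gives $\|f\|_1\|Q\|_1\le2^{12W}\|F\|_1$, and hence $|Q(\xi)|\le e^{CrW}/\|f\|_1$. Therefore $|f(\xi)|\ge e^{-CrW}\|f\|_1$, which contradicts $\xi\in Z(f)$ for large $C_1$. ∎

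**Lemma 3.4** *With probability at least $0.9$ over $\kappa_0$, there is a set $\mathcal S$ of at least $c\rho^3r^2/a^2$ nodes with the following property. If two distinct members have their points $\eta$ within distance $a$, then their aliases are more than $\epsilon\rho$ apart.*

*Proof.* Call a node $(\kappa,\eta)$ *crowded* if there are $\mu,\mu'\in2\pi\mathbb Z^3$, not both zero, and a node $(\kappa+\mu,\tilde\eta)$ such that

$$|\mu|\le\epsilon\rho,\qquad|\tilde\eta-\eta-i\mu'|\le a.$$

Then $|\mu'|\le5r$. Subtracting the equations (13) for the two nodes, and taking real and imaginary parts, gives

$$|\hat x\cdot\mu|\le Ca\rho/r,\qquad|\hat x\cdot\mu'|\le Ca, \tag{18}$$

$$\begin{aligned}y\cdot\mu'+\kappa\cdot\mu&=-\tfrac12(|\mu|^2+|\mu'|^2)+O(ar),\\ y\cdot\mu+\kappa\cdot\mu'&=-\mu\cdot\mu'+O(a\rho).\end{aligned} \tag{19}$$

We bound the reference probability of being crowded. Let $\mathcal A$ be the set of $\mu$ with $|\mu|\le\epsilon\rho$ that satisfy (18). Let $\mathcal B$ be the set of nonzero $\chi\in2\pi\mathbb Z^3$ with $|\chi|\le6r$ and $|\hat x\cdot\chi|\le2Ca$. Each of $\mu'\pm\mu$ is zero or lies in $\mathcal B$.

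Since $\Pr(|\hat x\cdot\chi|\le\delta)\le\delta/|\chi|$, Markov's inequality gives

$$|\mathcal A|\le C\Big(1+\frac{a\epsilon^2\rho^3}r\Big),\qquad\sum_{\mathcal A\setminus\{0\}}\frac1{|\mu|}\le\frac{Ca\rho^2}r,\qquad\sum_{\mathcal B}\frac1{|\chi|^2}\le Ca\Lambda, \tag{20}$$

except on a set of $\hat x$ whose probability is a constant as small as we wish. Fix $\hat x$ satisfying (20). The pair $(\hat y,\hat\kappa)$ still rotates about $\hat x$ through a uniform angle $\theta$. Since $a$ is small, projection onto $\hat x^\perp$ preserves at least half the length of every vector in $\mathcal A\cup\mathcal B$.

Suppose first that $\mu'\ne\pm\mu$. For fixed $\theta$, (19) is a linear system in $(|y|,|\kappa|)$ with determinant

$$J=(\hat y\cdot\mu')(\hat\kappa\cdot\mu')-(\hat y\cdot\mu)(\hat\kappa\cdot\mu).$$

It is therefore satisfied with probability at most $Ca^2/|J|$. Represent projected vectors as complex numbers in the frame $(\hat y,\hat\kappa)$. Then $2J$ is the imaginary part of the product of the projections of $\mu'+\mu$ and $\mu'-\mu$. Hence, for some $\theta_0$,

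$$|J|\ge c\,|\mu'+\mu|\,|\mu'-\mu|\,|\sin(2\theta-\theta_0)|.$$

Averaging $\min(1,Ca^2/|J|)$ over $\theta$ bounds the probability by

$$C\Lambda a^2\big(|\mu'+\mu|^{-2}+|\mu'-\mu|^{-2}\big).$$

By (20) and (17), the sum over all such pairs is at most

$$C\Lambda^2a^3(1+a\epsilon^2\rho^3/r)\le C/\Lambda.$$

If $\mu'=\pm\mu\ne0$, use only the second equation in (19). It confines $|y|$ to an interval of length $Ca\rho/|\hat y\cdot\mu|$. After averaging over $\theta$, the probability is at most $C\Lambda a\rho/(r|\mu|)$. By (20) and (12), these terms sum to at most

$$C\Lambda a^2\rho^3/r^2\le C\epsilon^{-5}w/r^2=o(1).$$

By (M), at least half of the nodes are not crowded. On each conic, choose a maximal set of uncrowded nodes whose Euclidean distances in $\mathbb C^3$ exceed $a$. A ball of radius $a$ contains node measure $O(a^2/r^2)$ on one conic, so at least $c\rho^3r^2/a^2$ nodes are chosen. The separation property follows from the definition of crowding. ∎

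*Proof of Proposition 3.2 in the long range.* Cover $\{|\operatorname{Re}z|\le3r\}$ by $O(r^3/a^6)$ cells of a cubical grid, with side comparable to $a$ and diameter below $a$.

Consider a cell with center $z_0$ that contains nodes, and put $x_0=\operatorname{Re}z_0$. The aliases of these nodes lie within $O(a\rho/r)=o(\epsilon\rho)$ of the plane $x_0^\perp$. Each cell therefore holds $O(\epsilon^{-2})$ members of $\mathcal S$.

Give matrices the nine coordinates $\tilde p=(r^2S,\ r\rho\,\nu,\ \rho^2\sigma)$, and let $\widetilde P_1,\dots,\widetilde P_9$ be the corresponding coordinates of $P$. Call a cell *irregular* if the ball of radius $b$ about its center meets $Z(f)$ for some nonzero $f$ among the $\widetilde P_l$ and their pairwise differences. By Lemma 3.3, the number of irregular cells is at most

$$C\frac{wr^2}{b^4}\Big(\frac ba\Big)^6=C\epsilon\frac{r^3}{a^6}. \tag{21}$$

In a regular cell, let $\widetilde P_*$ be the coordinate of largest modulus at $z_0$. On the ball of radius $b$, each ratio $\widetilde P_l/\widetilde P_*$ is holomorphic, and it is either constant or omits both $0$ and $1$.

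Schottky's theorem [16] states that a holomorphic function on a disc which omits $0$ and $1$, and has modulus at most $1$ at the center, is bounded by an absolute constant on the concentric disc of half the radius. Apply it on complex lines through $z_0$, followed by Cauchy's estimate. Throughout the cell we get

$$\widetilde P/\widetilde P_*=\tilde p+O(\epsilon),\qquad|\widetilde P_*|\ge e^{-Crw/\epsilon}\|P\|, \tag{22}$$

for a constant vector $\tilde p$ with $\|\tilde p\|_\infty=1$. The second bound holds because the cell avoids $Z(\widetilde P_l)$ for every nonzero coordinate, and $r^2/b^2=rw/\epsilon$.

Let $(S,\nu,\sigma)$ correspond to this $\tilde p$. Parametrize the unit circle of $x_0^\perp$ as $\mathbf e(\theta)$, and put $v(\theta)=\hat x_0+i\,\mathbf e(\theta)\times\hat x_0$. For a node in the cell, let $\theta$ be the angle of the projection of $\kappa$. Since $\rho\le\epsilon r$, we have $\eta=|x_0|v(\theta)+O(\epsilon r)$. Equations (14) and (22) give

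$$G/\widetilde P_*=H+O(\epsilon),\qquad H=-|x_0|^2\,v^TSv-2|\kappa||x_0|\,\nu\cdot v-2|\kappa|^2\sigma. \tag{23}$$

The function $H$ is a quadratic in $|\kappa|/\rho\in[1,2]$. Its coefficients are bounded trigonometric polynomials of degree at most two in $\theta$. They all vanish only if $\tilde p=0$, because the vectors $v(\theta)$ span $\mathbb C^3$ and lie on infinitely many lines of the cone $v\cdot v=0$. By compactness, one coefficient has supremum at least $c$.

That coefficient exceeds $\epsilon^{1/2}$ in modulus outside a set of $\theta$ of measure $O(\epsilon^{1/8})$. For the remaining $\theta$, the inequality $|H|\le C\epsilon$ restricts $|\kappa|/\rho$ to a set of measure $O(\epsilon^{1/4})$. Thus, for any fixed $C$, the set $\{|H|\le C\epsilon\}$ has area $O(\epsilon^{1/8})$ in the variables $(\theta,|\kappa|/\rho)$. Since $H$ is Lipschitz, this set contains only $O(\epsilon^{1/8-2})$ points that are $c\epsilon$-separated.

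Suppose that $|G|\le\epsilon|\widetilde P_*|$ at every node of every regular cell. Then each regular cell holds $O(\epsilon^{1/8-2})$ members of $\mathcal S$. Adding the irregular cells by (21), we get

$$|\mathcal S|\le C\epsilon^{-2}(\epsilon^{1/8}+\epsilon)\,r^3/a^6\le C\epsilon^{-2}\Lambda^{-4}\,r^3/a^6.$$

But Lemma 3.4 and (17) give $|\mathcal S|\ge c\,\epsilon^{-2}\Lambda^{-3}r^3/a^6$, a contradiction for large $R$. So some node in a regular cell has $|G|>\epsilon|\widetilde P_*|$, and (22) completes the proof. ∎

### 3.7. Localization from Snapshots

*Proof of Theorem 2.3.* (1) Take $M$ and $j_0$ from Section 3.2. Let $M_0$ be diagonal, with entry $0$ at $j_0$ and $1/2$ elsewhere, and let $M_1=M_0+M/(8n)$.

The block of $M_1$ away from $j_0$ is at least $\frac38I$. Its Schur complement is at least $\frac1{8n}-\frac83\cdot\frac n{(8n)^2}>0$. So both $\Sigma_l=M_l\otimes\operatorname{diag}(0,0,1)$, $l=0,1$, are admissible covariances, and voxel $j_0$ is active in exactly one of them.

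The sensor covariances $\Gamma_l=I+A\Sigma_lA^*$ satisfy $\Gamma_l\succeq I$. By (9), the Kullback–Leibler divergence between the two laws of $Y$ is at most

$$\tfrac N2\operatorname{Tr}\big[(\Gamma_0^{-1}-\Gamma_1^{-1})(\Gamma_1-\Gamma_0)\big]\le\tfrac N2\|\Gamma_1-\Gamma_0\|_F^2\le Nm^2e^{-cL}.$$

This tends to zero when $\log N$ is at most a small multiple of $L$. Pinsker's inequality proves the claim.

(2) Let $\widehat\Sigma$ minimize $\|YY^*/N-I-A\widehat\Sigma A^*\|_\infty$ over symmetric matrices of range $w$. This is a linear program. The true sensor covariance has entries $O(n^2)$. By Chebyshev's inequality and a union bound, the objective at $\Sigma$ is at most $Cmn^2/\sqrt N$ with probability at least $0.99$. Theorem 2.1 then gives

$$\|\widehat\Sigma-\Sigma\|_1\le Cmn^2e^{\mathcal E(R,w)}/\sqrt N<\frac1{16n}.$$

The active voxels are exactly those with $\operatorname{Tr}\widehat\Sigma_{jj}>1/(16n)$. ∎

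## 4. CONCLUSIONS

For volumetric dipole imaging in a spherical head with dense electrodes, we showed that the worst-case exponent of ill-posedness is $R+(Rw)^{3/4}$, up to logarithmic factors. Correlation over distances below about $R^{1/3}$ voxels does not change its order, however strong the correlation is. Longer-range correlation causes a loss that no algorithm can avoid. In the setting of Theorem 2.3, the number of resolvable voxels falls from about $(\log N)^3$ to about $(\log N)^2$.

The results are asymptotic, and the constants are not meant as numerical predictions for clinical arrays. The stability bounds remain valid for any subset of the voxels and for any prescribed orientations. The lower bounds use many active voxels, so they leave room for gains from sparsity of the kind sought in [4]. The corresponding law for sparse sources, and the exact logarithmic factors at intermediate range, are not settled here.
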